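# HOW MUCH CAN A FEW STEINER VERTICES SAVE?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let ρ(p,k) be the worst ratio, over all graphs with p special vertices, of the cheapest tree in the distance graph with at most k Steiner vertices to an optimal Steiner tree. We prove that, as q = p/k tends to infinity, 2 − ρ(p,k) lies between 2e − o(1) and 6 + o(1) times $2^{\sqrt{2\log_2 q}}/(q\sqrt{\log_2 q})$. For p ≥ 3 the worst-case ratio of the multiple spanning tree heuristic of Diané and Plesník equals ρ(p,1). For p ≥ 4 that of their median heuristic equals 2 − 4/(p+2).

An instance of the Steiner problem consists of a connected graph G = (V,E) with positive edge costs and a set Z ⊂ V of p ≥ 2 special vertices. We look for a tree in G that contains Z and has the least possible cost c\*. A minimum spanning tree of the distance graph on Z costs at most (2 − 2/p)c\*, and this is sharp [10, 11]. With p − 2 additional (Steiner) vertices, a spanning tree of cost c\* can always be obtained. We ask what can be guaranteed with one additional vertex, or with any number k that is small compared with p.

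The question comes from Diané and Plesník [7]. Their multiple spanning tree heuristic (MSTH) tests every vertex as a single Steiner vertex, and their median heuristic (MH) tests the one with the least sum of distances to Z. They show that both heuristics have worst-case ratio 2. However, their examples stay below 2 by an amount of order $p^{-1/2}$, while their guarantee is only 2 − 2/p. For their third heuristic, the antimedian one, the example attains 2 − 2/p in the limit. Thus it remained undecided whether a well chosen vertex improves the guarantee at all.

Further heuristics were analysed by Plesník [12]. Ratios below 2 were later obtained by Zelikovsky [13]. The ratio ln 4 + ε is due to Byrka et al. [4], and a smaller one is announced in [14]. These algorithms may use a number of Steiner vertices proportional to p. The same is true of the trees of Borchers and Du [2], who bound the size of the full components and not the number of Steiner vertices. Trees with at most k Steiner points have been studied algorithmically in the plane [3, 9], and Cieslik [6] compares their lengths for consecutive k. We know of no earlier determination of the order of their gap from 2.

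We write d(u,v) for the distance in G, and mst(B) for the cost of a minimum spanning tree of the complete graph on B with costs d. Logarithms denoted by log are binary. Put

$$\rho(p,k):=\sup_{G,\ |Z|=p}\ \min_{S\subset V,\ |S|\le k}\frac{\operatorname{mst}(Z\cup S)}{c^*},\qquad g(q):=\frac{2^{\sqrt{2\log q}}}{q\sqrt{\log q}}.$$

**Theorem A.** *For every δ > 0 there is q₀ such that all integers k ≥ 1 and p ≥ q₀k satisfy*

$$(2e-\delta)\,g(p/k)\ \le\ 2-\rho(p,k)\ \le\ (6+\delta)\,g(p/k).$$

The constants 2e = 5.436… and 6 differ by less than 11 per cent. We do not close this remaining gap.

For a heuristic H, let $R_H(p)$ be the supremum of the cost of its output divided by c\*, over instances with p special vertices and V ≠ Z.

**Theorem B.** *However ties are broken, $R_{\rm MSTH}(p)=\rho(p,1)$ for p ≥ 3, and $R_{\rm MH}(p)=2-4/(p+2)$ for p ≥ 4.*

Hence the gap of MSTH has order g(p), which is neither of the two orders appearing in [7].

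Section 1 expresses the saving due to Steiner vertices as a length measured in an optimal tree. Section 2 solves an integral inequality, to which Section 3 reduces the upper bound on ρ by an entropy argument. Section 4 gives the bad example. The two heuristics are treated in Sections 5 and 6.

## 1. Spanning trees in a tree metric.

We regard a tree T as a metric space in which every edge is a segment, and write c(X) for the length of X ⊂ T. Let Z be a finite set of points of T containing all leaves. Fix a vertex z₀ ∈ Z as the root. A point x is *above* y, and y is *below* x, if x lies on the path from z₀ to y. The *height* of x is h(x) := d(x,Z).

Call x *falling* if some point of Z nearest to x lies below x, and *rising* otherwise. Let U(Z) be the set of rising points. The function h is piecewise linear. A number t > 0 is *regular* if it is not the height of a vertex or of a break point of h. Only finitely many numbers are not regular. At a point of regular height, the slope of h away from the root is −1 if the point is falling and +1 if it is rising. So, if N(t) is the number of falling points of height t, then

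$$c(T)=c(U(Z))+\int_0^\infty N(t)\,dt. \tag{1}$$

The first lemma specializes to trees the familiar moat-growing formula for a minimum spanning tree (see e.g. [5, Section 2.1]).

**Lemma 1.** *On regular values, N is nonincreasing and smaller than |Z|. Moreover,*

$$\operatorname{mst}(Z)=2c(T)-2c(U(Z)).$$

*Proof.* Let κ(t) be the number of components of {x : h(x) ≤ t}. This is also the number of components of the graph on Z formed by the pairs at distance at most 2t. Kruskal's algorithm therefore gives $\operatorname{mst}(Z)=2\int_0^\infty(\kappa(t)-1)\,dt$.

For regular t, the falling points of height t are exactly the top points of the components not containing z₀. Thus N(t) = κ(t) − 1, and we apply (1). □

The *cell* of a point v is C(v) := {x ∈ T : d(x,v) < h(x)}. It is the territory won by v against Z in a Voronoi game (cf. [1]).

**Lemma 2.** (a) *For finite S ⊂ T we have $U(Z\cup S)\subset U(Z)\cup\bigcup_{v\in S}C(v)$.*

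(b) *If L is the set of falling points of C(v) that are not above v, then*

$$c(U(Z\cup\{v\}))\ge c(U(Z))+c(L)-h(v)/2.$$

*Proof.* (a) A falling point outside all the cells still has a nearest point below it.

(b) All points of L become rising. A rising point x can become falling only if it is above v and h(x) − d(x,v) ≥ 0. As x moves from v to the root, this difference starts at h(v), is constant on falling stretches, and decreases at rate 2 on rising stretches. Hence these points have total length at most h(v)/2. □

**Lemma 3.** *Let T be an optimal Steiner tree for (G,Z), and let S be a finite set of points of T. There is S′ ⊂ V with |S′| ≤ |S| such that mst(Z ∪ S′), measured in G, is at most mst(Z ∪ S), measured in T.*

*Proof.* Fix a minimum spanning tree on Z ∪ S. If v ∈ S lies inside an edge of T, the cost of this spanning tree is linear in the position of v until v meets a vertex or another point of S. Move v that far in a direction in which the cost does not increase. This reduces the number of points of S that are not vertices, and we repeat. Finally, distances in G do not exceed those in T. □

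## 2. An integral inequality.

For 0 < t ≤ 1/2 write u = log(1/t), and put

$$\psi(t):=\frac{u(u-1)}2+u\log\frac ue,\qquad \beta(t):=\frac{d\psi}{du}=u-\frac12+\log u .$$

Both functions decrease in t, and β(t) ~ u as t → 0. For q ≥ 1 define τ(q) by ψ(τ(q)) = log q.

We chose ψ so that $f=2^{-\psi}$ approximately solves $f(t)=\int_0^{2t}f$. This is the equation of the Fabius function [8], although no property of that function will be needed.

**Lemma 4.** *Fix a > 0 and 0 < γ ≤ 1. As t → 0 and q → ∞ we have*

(a) $2^{\psi(t)-\psi(2t)}\sim u/(2t)$;

(b) $t\int_{2-\gamma}^2 2^{\psi(t)-\psi(\lambda t)}\,d\lambda\ge 1-o(1)$;

(c) $\psi(at)=\psi(t)-(\log a+o(1))\,u$;

(d) $1/(q\,\tau(q))\sim e\,g(q)$.

*Proof.* Integrating β with respect to u gives (c). It also gives ψ(t) − ψ(2t) = u − 1 + log u + o(1), which is (a).

For 1 ≤ λ ≤ 2 we have $2^{\psi(2t)-\psi(\lambda t)}\ge(\lambda/2)^{\beta(t)}$. The integral of the right side over [2−γ, 2] is asymptotic to 2/u, so (a) implies (b).

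For (d), let $w=\sqrt{2\log q}$. At u = w − log w + b, with b fixed, the value of ψ is

$$\log q+(b-\tfrac12-\log e)\,w+O(\log^2w).$$

By monotonicity, log(1/τ(q)) = w − log w + 1/2 + log e + o(1), which is (d). □

**Lemma 5.** *For 0 < ε ≤ 1/10 there is t₀ ∈ (0, ε/2] with the following property. Let φ : (0,∞) → [0,∞) be nonincreasing and eventually zero, and suppose that*

$$\int_\sigma^\infty\bigl(2^{\varphi(t)-\varphi(t+\sigma)}-1\bigr)\,dt\le 1+\varepsilon+\sigma\qquad\text{for all }\sigma>0. \tag{2}$$

*Then φ(t₀) ≤ 4/t₀, and for 0 < t ≤ η ≤ t₀ we have*

$$\varphi(t)\le\varphi(\eta)+\psi(t)-\psi(2\eta)+12\varepsilon\log(1/t).$$

*Proof.* As $2^y-1\ge y\ln2$, the left side of (2) is at least $\ln 2\int_\sigma^{2\sigma}\varphi\ge\sigma\varphi(2\sigma)\ln2$. Taking σ = t₀/2 gives the first assertion for any t₀ ≤ ε/2.

For the second assertion put γ = ε² and

$$M(t):=\frac1\varepsilon\int_t^{e^\varepsilon t}\varphi(s)\,\frac{ds}s,\qquad\text{so that}\quad \varphi(e^\varepsilon t)\le M(t)\le\varphi(t).$$

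Let t ≤ ε/2. Jensen's inequality and the substitution σ = (λ−1)s give

$$\begin{aligned}
t\int_{2-\gamma}^2 2^{M(t)-M(\lambda t)}\,d\lambda
&\le\frac t\varepsilon\int_t^{e^\varepsilon t}\int_{2-\gamma}^2 2^{\varphi(s)-\varphi(\lambda s)}\,d\lambda\,\frac{ds}s\\
&\le\frac1{\varepsilon t}\int_{(1-\gamma)t}^{e^\varepsilon t}\int_\sigma^{e^\varepsilon t}2^{\varphi(s)-\varphi(s+\sigma)}\,ds\,d\sigma\ \le\ (1+2\varepsilon)^2.
\end{aligned}$$

In the last step the inner integral is at most $1+\varepsilon+e^\varepsilon t\le1+2\varepsilon$ by (2), and the outer interval has length at most (ε + 2ε²)t.

By Lemma 4 we can choose t₀ so that, for all t ≤ t₀, the expression in Lemma 4(b) is at least 1/(1+2ε), and $\psi(e^{-\varepsilon}t)\le\psi(t)+2\varepsilon\log(1/t)$. Comparing the two integrals, we find for each t ≤ t₀ some λ ∈ [2−γ, 2] with

$$(M-\psi)(t)-(M-\psi)(\lambda t)\le3\log(1+2\varepsilon)\le9\varepsilon .$$

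Apply this repeatedly, starting at $e^{-\varepsilon}t$ and stopping at the first point t′ > η. Then t′ ≤ 2η. Since every λ is at least 1.99, there are at most 1.01 log(1/t) steps. Therefore

$$\varphi(t)\le M(e^{-\varepsilon}t)\le M(t')-\psi(t')+\psi(e^{-\varepsilon}t)+10\varepsilon\log(1/t).$$

It remains to use M(t′) ≤ φ(η) and ψ(t′) ≥ ψ(2η). □

## 3. The guaranteed saving.

In the setting of Section 1, call Z *stable* if c(U(Z ∪ {v})) < c(U(Z)) + 1 for every point v ∈ T. We show that stability limits the speed at which T can branch.

**Lemma 6.** *Let Z be stable, 0 < ε ≤ 1/10 and 0 < s ≤ 1. Let P be a closed connected subset of T with top point r, whose rising points have total length at most εs/2. Suppose that the set X of falling points of height s in P is nonempty. Then some nonincreasing function φ ≥ 0 satisfies (2), vanishes on [h(r),∞), and has φ((1−ε)s) = log |X|.*

*Proof.* For each x ∈ X, extend the path from r to x down to a point of Z nearest to x. The extensions consist of falling points. They are pairwise disjoint, since a point y of an extension determines x as the point above y at distance s − h(y).

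Let Q be the union of the extended paths. Its rising length is at most εs/2. Define the *level* of y ∈ Q as ℓ(y) := h(r) − d(r,y). The difference h(y) − ℓ(y) is twice the rising length between r and y, so

$$\ell(y)\le h(y)\le\ell(y)+\varepsilon s. \tag{3}$$

Thus each extended path ends at a level at most 0. For 0 < t ≤ h(r), let $x_t$ be the point of level t on the extended path of x. For t > h(r) put $x_t=r$.

Choose x uniformly from X, and let φ(t) be the entropy of $x_t$ in bits. For t′ ≥ t the point $x_t$ determines $x_{t'}$, so φ is nonincreasing. It vanishes on [h(r),∞). By (3), $x_{(1-\varepsilon)s}$ lies on the extension of x, and hence φ((1−ε)s) = log |X|.

To prove (2) we may assume σ < h(r). For σ < t < h(r), let ν(x,t) be the number of points of Q of level t below $x_{t+\sigma}$. The difference φ(t) − φ(t+σ) is the conditional entropy of $x_t$ given $x_{t+\sigma}$. Consequently

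$$\varphi(t)-\varphi(t+\sigma)\le \mathbb E\log\nu(x,t)\le\log\mathbb E\,\nu(x,t). \tag{4}$$

Now fix x and put $v=x_{2\sigma}$. Let y be a point counted by ν(x,t), and put $w=x_{t+\sigma}$. Both y and v are below w. If 2σ > h(r), then v = r and d(y,v) = h(r) − t < t. Otherwise

$$d(y,v)\le 2\ell(w)-t-2\sigma\le t.$$

Here d(y,v) = t is possible only if w is a branch vertex of level t + σ. Thus, for all but finitely many t, we have d(y,v) < t ≤ h(y), that is, y ∈ C(v).

At each level at most one point is above v. So the set L of Lemma 2(b) has length at least $\int_\sigma^{h(r)}(\nu(x,t)-1)\,dt-\varepsilon s/2$. Also h(v) ≤ 2σ + εs by (3). Lemma 2(b) and stability give

$$\int_\sigma^{h(r)}(\nu(x,t)-1)\,dt\le1+\varepsilon s+\sigma .$$

Taking expectations and using (4), we obtain (2). □

**Lemma 7.** *For every ξ > 0 there is s₀ > 0, depending only on ξ, with the following property. If Z is stable and c(U(Z)) ≤ k, where k ≥ 1, then*

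$$N(s)\le k\,2^{\psi(s)}s^{-\xi}\qquad\text{for }0<s\le s_0 .$$

*Proof.* Put ε = min{1/10, ξ/20} and u = log(1/s). Throughout, s is sufficiently small in terms of ε alone. For the objects of Lemma 6, Lemmas 5 and 4(c) give

$$\log|X|\le\varphi(\eta)+\psi(s)-\psi(2\eta)+14\varepsilon u\qquad(s\le\eta\le t_0). \tag{5}$$

We use this twice, first to get a rough bound and then to refine it.

Take a closed walk traversing each edge of T twice. Cut it into at most 5k/(εs) subwalks, each traversing rising length at most εs/2. Every subwalk covers a set P as in Lemma 6, and we disregard those with X empty. Summing (5) in exponential form, with η = t₀ and φ(t₀) ≤ 4/t₀, gives

$$N(s)\le k\,2^{\psi(s)}s^{-3}\qquad\text{for all sufficiently small }s. \tag{6}$$

Next choose a regular $\eta\in[s^\varepsilon,2s^\varepsilon]$. Cut the walk also at every passage through a falling point of height η. This makes at most 2N(η) new cuts. We have ψ(η) ~ ε²u²/2, so $5/(\varepsilon s)\le2^{\psi(\eta)}$. By (6), applied at η, there are now at most $3k\,2^{\psi(\eta)+3\varepsilon u}$ subwalks.

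Consider one of them, with top point r and with some x ∈ X. Then h(r) ≤ η. Otherwise the path from r to x would have an interior falling point of height η, and the subwalk would have been cut there. Hence φ(η) = 0, and (5) yields

$$\log\frac{N(s)}k\le\psi(s)+\psi(\eta)-\psi(2\eta)+17\varepsilon u+\log3 .$$

By Lemma 4(c), ψ(η) − ψ(2η) ~ εu. So the right side is at most ψ(s) + 20εu. □

**Theorem 1.** *As q = p/k → ∞, uniformly in k ≥ 1, we have 2 − ρ(p,k) ≥ (2e − o(1)) g(q).*

*Proof.* Fix 0 < ε < 1 and write τ = τ(q). Let T be an optimal tree of an arbitrary instance. Its leaves belong to Z. Scale the costs so that c(T) = (1+2ε)pτ. We claim that, if q is large in terms of ε, some set S of at most k points of T satisfies c(U(Z ∪ S)) ≥ k.

Start with a largest set S of at most k points whose distances from Z and from one another are at least 2. Below each v ∈ S there starts a path of length 1. Its interior points have v as their only nearest point in Z ∪ S, so they are rising. Hence

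$$c(U(Z\cup S))\ge|S|. \tag{7}$$

If |S| = k, the claim holds. Otherwise every point of T is at distance less than 2 from Z ∪ S. As long as c(U(Z ∪ S)) < k and Z ∪ S is not stable, add to S a point that increases this length by at least 1. This preserves (7) and |S| ≤ k.

Suppose that we stop with a stable set Z ∪ S and c(U(Z ∪ S)) < k. Let N refer to this set, and put ξ = ½ log(1+ε) < ½. For fixed a > 1, Lemmas 1, 7 and 4(c) give

$$N(t)\le k\,2^{\psi(a\tau)}\tau^{-\xi}=p\,\tau^{\log a-\xi+o(1)}\qquad\text{for all regular }t\ge a\tau .$$

Thus N(t) = o(p) for regular t ≥ (1+ε)τ. Since log 3 − ξ > 1, also N(t) = o(pτ) for regular t ≥ 3τ. Further, N(t) ≤ p + k for all regular t, and N(t) = 0 for t ≥ 2. Lemma 4(d) shows that k = o(pτ). Now (1) gives c(T) ≤ (1 + ε + o(1))pτ, a contradiction. The claim follows.

By Lemmas 1 and 3,

$$2-\rho(p,k)\ge\frac{2k}{(1+2\varepsilon)p\tau}.$$

Lemma 4(d) completes the proof, because ε was arbitrary. □

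## 4. A bad example.

As in [2] and [7], the example is built from complete binary trees. What is new is the choice of the branching heights.

For a positive integer i, define $t_i$ by $\psi(t_i)=i$. For large integers i < j, let B(i,j) be the complete binary tree whose successive layers of inner vertices have heights $t_i,t_{i+1},\dots,t_j$ and whose $2^{j-i+1}$ leaves have height 0. The cost of an edge is the difference of the heights of its ends. The leaves are the special vertices.

**Lemma 8.** *As i → ∞, uniformly in j, every cell in B(i,j) has length at most 3/e + o(1).*

*Proof.* Put $\eta=t_i$. The cell of a leaf is empty, so let v have height 2σ ∈ (0,η]. Suppose that y ∈ C(v) has height t, and let t′ be the greatest height on the path from y to v. Then 2t′ − t − 2σ < t, so 2σ ≤ t′ < t + σ. Hence t > σ, and y is a descendant in B(i,j) of the ancestor of v at height min{t+σ, η}. Counting the branchings in between gives

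$$c(C(v))\le\int_\sigma^\eta 2^{\lfloor\psi(t)\rfloor-\lfloor\psi(t+\sigma)\rfloor}\,dt. \tag{8}$$

Write β = β(σ) ~ log(1/σ). The integrand is at most $2(1+\sigma/t)^\beta$. So the range t ≥ βσ contributes at most 2eη, and the range 2σ ≤ t ≤ βσ contributes at most $2\beta\sigma(3/2)^\beta$. Both amounts tend to 0.

In the range σ ≤ t ≤ 2σ substitute t = σ(1 + 2y ln 2/β). For fixed y and σ → 0 we have

$$\psi(t)-\psi(\sigma)\to-2y,\qquad\psi(t+\sigma)-\psi(2\sigma)\to-y,\qquad 2^{\psi(\sigma)-\psi(2\sigma)}\frac{dt}{dy}\to\ln2,$$

the last by Lemma 4(a). Throughout this range,

$$\frac d{dt}\bigl(\psi(t)-\psi(t+\sigma)\bigr)\le-\frac{\beta(t)}{\ln2}\Bigl(\frac1t-\frac1{t+\sigma}\Bigr)\le-\frac{\beta(2\sigma)}{6\sigma\ln2}.$$

For small σ the transformed integrand is therefore bounded by a constant times $2^{-y/4}$.

By compactness it suffices to consider sequences σ → 0 along which the fractional parts of ψ(2σ) and ψ(σ) tend to limits a and b in [0,1], respectively. Put D = b − a. By dominated convergence, the contribution of our range tends to $2^{-D}I\ln2$, where

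$$I=\int_0^\infty2^{\lfloor b-2y\rfloor-\lfloor a-y\rfloor}\,dy=2\int_0^12^{\lfloor b-2y\rfloor-\lfloor a-y\rfloor}\,dy .$$

On (0,1) the factor $2^{\lfloor b-2y\rfloor}$ takes the values 1, 1/2, 1/4, with jumps at b/2 and (b+1)/2. The other factor jumps from 1 to 2 at a. Thus

$$I=\begin{cases}\frac32(1+b)-2a\ \le\ \frac32(1+D)&\text{if } a\le b/2,\\[2pt] \frac32+D&\text{if } b/2\le a\le(b+1)/2,\\[2pt] \frac34(1+b)+\frac12(1-a)\ \le\ \frac34(2+D)&\text{if } a\ge(b+1)/2.\end{cases}$$

Apply the inequality $z2^{-z}\le1/(e\ln2)$ with z = 1 + D, 3/2 + D and 2 + D, respectively. It bounds $2^{-D}I\ln2$ by 3/e, $2^{3/2}/e$ and 3/e. □

**Theorem 2.** *As q = p/k → ∞, uniformly in k ≥ 1, we have 2 − ρ(p,k) ≤ (6 + o(1)) g(q).*

*Proof.* Fix 0 < ε < 1. Fix i so large that $t_i\le\varepsilon^2$ and the bound of Lemma 8 is at most 3/e + ε. For large q choose j so that $n:=2^{j-i+1}$ lies in (εq/2, εq]. Then j = log q + O(1), and so $t_j\sim\tau(q)$ by Lemma 4(c).

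Take m = ⌊p/n⌋ copies of B(i,j). Note that mn ≥ (1−ε)p and m ≤ 2k/ε. Choose one leaf in each copy and identify these leaves to a special vertex z₀. Attach further special leaves to z₀, by edges of total cost at most ε, until there are exactly p special vertices. The resulting tree T is our graph, and

$$c^*=c(T)\ge(1-\varepsilon)p\,t_j .$$

Root T at z₀. Within each copy, the rising points lie on the path from z₀ to the vertex of height $t_i$. Hence $c(U(Z))\le mt_i+\varepsilon\le3\varepsilon k$. No cell extends through z₀, so every cell has length at most 3/e + ε. By Lemmas 1 and 2(a), every S with |S| ≤ k satisfies

$$\operatorname{mst}(Z\cup S)\ge2c^*-2k(3/e+4\varepsilon).$$

Consequently

$$2-\rho(p,k)\le\frac{6/e+8\varepsilon}{(1-\varepsilon)\,q\,t_j},$$

and Lemma 4(d) gives the assertion, because ε was arbitrary. □

Theorems 1 and 2 together prove Theorem A. They also tell us how many Steiner vertices a prescribed ratio requires.

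**Corollary.** *Let δ > 0 be sufficiently small, and let p be sufficiently large in terms of δ. The least k with ρ(p,k) ≤ 2 − δ lies between 1/13 and 1/10 times*

$$p\,\delta\,\sqrt{\log(1/\delta)}\;2^{-\sqrt{2\log(1/\delta)}}.$$

*Proof.* Write this quantity as $p/q_\delta$. For fixed K and δ → 0 we have $\sqrt{2\log(Kq_\delta)}=\sqrt{2\log(1/\delta)}+1+o(1)$, and hence $g(Kq_\delta)\sim2\delta/K$. Now use Theorem A, the monotonicity of ρ in k, and 12/13 < 1 < 4e/10. □

## 5. Multiple spanning tree heuristic (MSTH).

The heuristic of [7] can be summarized as follows.

- Step 1: Rank the nonspecial vertices v by increasing mst(Z ∪ {v}), and keep the first min{p−2, |V|−p} of them.
- Step 2: Among the initial segments S of this list, the empty one included, choose one minimizing mst(Z ∪ S).
- Step 3: Expand the edges of the corresponding tree into shortest paths. Take a minimum spanning tree of their union and repeatedly remove nonspecial leaves.

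In the example of [7] the list is filled with p − 2 copies of one vertex. The same device works for every instance.

**Theorem 3.** *For p ≥ 3 we have $R_{\rm MSTH}(p)=\rho(p,1)$.*

*Proof.* Step 2 examines the empty set and a best single vertex, so $R_{\rm MSTH}(p)\le\rho(p,1)$.

Conversely, take an instance with V ≠ Z; the other instances have ratio 1. Let v\* ∈ V − Z minimize mst(Z ∪ {v}), and let 0 < θ < 1. Form G′ by joining every two special vertices z, z′ by an edge of cost θd(z,z′), which replaces any old edge zz′. Also add vertices $w_1,\dots,w_{p-2}$, each joined to every z ∈ Z at cost θd(v\*,z). The optimal cost does not increase.

Let π fix V and send each $w_i$ to v\*. Every edge xy of G′ costs at least θd(πx,πy), with equality for new edges and strict inequality for old ones. Writing mst′ for costs in G′, we get

$$\operatorname{mst}'(Z\cup\{w_i\})=\theta\operatorname{mst}(Z\cup\{v^*\})<\operatorname{mst}'(Z\cup\{v\})\qquad(v\in V-Z).$$

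So Step 1 keeps exactly the vertices $w_i$.

The shortest paths in Step 3 avoid V − Z, since a passage through this set begins and ends in Z and can be shortened by a new edge. Thus π maps the output to a connected graph on Z or on Z ∪ {v\*}. The output therefore costs at least $\theta\min_{|S|\le1}\operatorname{mst}(Z\cup S)$. Let θ → 1. □

## 6. The median heuristic (MH).

Put $\mu(v):=\sum_{z\in Z}d(v,z)$. The heuristic of [7] returns the cheaper of the trees produced by the following two steps.

- Step 1: Choose a nonspecial vertex minimizing μ, and a tree of shortest paths from it to Z. In the subgraph of G induced by the vertices of this tree, take a minimum spanning tree and repeatedly remove nonspecial leaves.
- Step 2: Perform Step 3 of Section 5 with S empty.

**Theorem 4.** *For p ≥ 4 we have $R_{\rm MH}(p)=2p/(p+2)$.*

*Proof.* The cost A of the output is at most mst(Z), and at most μ(v) for every nonspecial v. Since mst(Z) ≤ μ(z) for z ∈ Z, we have A ≤ μ(v) for every vertex v.

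Let D be the diameter of an optimal tree in its own metric. A walk between the ends of a longest path, covering all other edges twice, shows that A ≤ 2c\* − D. The midpoint of that path has distance sum at most pD/2 to Z. This sum is linear along each edge, so some vertex does at least as well, and A ≤ pD/2. Eliminating D gives A ≤ 2pc\*/(p+2).

For the example, put j = 2 if p = 4 and j = 3 otherwise, and let a = (p+2−2j)/(p−j) ∈ (0,1]. Join a vertex r to j vertices by edges of cost 2 − a. Attach the p special vertices to these by edges of cost a, with at least one and at most p/2 attached to each. This tree T has cost p + 2. In its metric d,

$$\operatorname{mst}(Z)=2a(p-j)+4(j-1)=2p .$$

Also μ(r) = 2p, and a neighbour of r carrying p′ leaves has μ = 2p + (p−2p′)(2−a) ≥ 2p.

Let 0 < θ < 1. For each pair z, z′ ∈ Z add a vertex joined to both by edges of cost θd(z,z′)/2. Add one more vertex w, joined to all of Z by edges of cost 2θ + ζ.

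Suppose first that ζ = 0. Map w to r, and map the vertex of each pair to the midpoint of the path joining that pair in T. Every edge costs at least θ times the distance between the images of its ends. It follows that every nonspecial vertex has distance sum at least 2pθ. The inequality is strict for the inner vertices of T, because their edges were not scaled. It is also strict for the vertex of a pair z, z′, because its route to a third special vertex passes through z or z′, which are leaves of T.

Hence, for small ζ > 0, Step 1 chooses w. It returns the star at w, of cost more than 2pθ. Moreover, the added path of each pair is now the only shortest path between its ends. These paths are internally disjoint, so Step 2 returns a tree of cost 2pθ. As c\* ≤ p + 2, it remains to let θ → 1. □

Theorems 3 and 4 prove Theorem B.

## References

1. Bandyapadhyay S., Banik A., Das S. and Sarkar H., *Voronoi game on graphs*, arXiv:1407.8474.
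2. Borchers A. and Du D.-Z., *The k-Steiner ratio in graphs*, SIAM J. Comput. **26** (1997), 857–869.
3. Brazil M., Ras C. J., Swanepoel K. J. and Thomas D. A., *Generalised k-Steiner tree problems in normed planes*, Algorithmica **71** (2015), 66–86.
4. Byrka J., Grandoni F., Rothvoß T. and Sanità L., *Steiner tree approximation via iterative randomized rounding*, J. ACM **60** (2013), Article 6.
5. Byrka J., Grandoni F. and Traub V., *The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2*, arXiv:2407.19905.
6. Cieslik D., *k-Steiner-minimal-trees in metric spaces*, Discrete Math. **208/209** (1999), 119–124.
7. Diané M. and Plesník J., *Three new heuristics for the Steiner problem in graphs*, Acta Math. Univ. Comenianae **60** (1991), 105–121.
8. Fabius J., *A probabilistic example of a nowhere analytic C^∞-function*, Z. Wahrsch. Verw. Gebiete **5** (1966), 173–174.
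9. Georgakopoulos G. and Papadimitriou C. H., *The 1-Steiner tree problem*, J. Algorithms **8** (1987), 122–130.
10. Gilbert E. N. and Pollak H. O., *Steiner minimal trees*, SIAM J. Appl. Math. **16** (1968), 1–29.
11. Kou L., Markowsky G. and Berman L., *A fast algorithm for Steiner trees*, Acta Informatica **15** (1981), 141–145.
12. Plesník J., *Worst-case relative performances of heuristics for the Steiner problem in graphs*, Acta Math. Univ. Comenianae **60** (1991), 269–284.
13. Zelikovsky A. Z., *An 11/6-approximation algorithm for the network Steiner problem*, Algorithmica **9** (1993), 463–470.
14. *From Steiner forest to Steiner tree: breaking the ln 4 barrier*, preprint, arXiv:2612.21415.
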